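# Exact worst-case rates of a prediction-correction alternating direction method for grasping force optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Liu proposed a prediction-correction inexact alternating direction method and used it to compute minimum-norm grasping forces in circular friction cones. They gave no convergence rate. We determine the worst-case rate on this problem under Slater's condition. We treat their correction step with relaxation factor in $(0,1)$ and an amended step with factor in $(0,2)$. The force error of the $k$th iterate is $O(k^{-1})$ for three fingers, $O(k^{-4/7})$ for four, and $O(k^{-8/15})$ for any larger number. No fixed choice of the parameters improves these orders. Every three-fingered force-closure grasp has a wrench for which the error has exact order $1/k$ from an open set of starting points. The other two orders are attained by explicit force-closure grasps, for every friction coefficient. We also prove that the sharp pointwise Hölder exponents of the optimal force as a function of the wrench are $2/3$, $8/15$ and $16/31$.

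**Keywords:** Circular cone programming; Alternating direction method; Lower bound; Hölder error bound; Grasping force optimization

## 1 Introduction

The subject of this paper is the grasping force optimization problem

$$\min \tfrac12\|x\|^2\quad\text{s.t. } Ax=b,\quad x\in K=K_1\times\cdots\times K_N. \tag{1}$$

Here $N\ge3$ fingers touch a rigid body at distinct points $p_i\in\mathbb R^3$, not all on one line. The vector $x_i\in\mathbb R^3$ is the force of finger $i$, $b\in\mathbb R^6$ is the required wrench, and

$$Ax=\Big(\sum_i x_i,\ \sum_i p_i\times x_i\Big),\qquad K_i=\{g\in\mathbb R^3:\langle g,n_i\rangle\ge\|g\|\cos\theta_i\},$$

with unit axes $n_i$ and friction coefficients $\tan\theta_i\in(0,\infty)$. We identify $\lambda=(v,\omega)\in\mathbb R^6$ with the velocity field $\lambda(p)=v+\omega\times p$. Then $(A^T\lambda)_i=\lambda(p_i)$, the matrix $A$ has full row rank, and

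$$\langle\lambda(p)-\lambda(p'),p-p'\rangle=0\quad\text{for all }p,p'. \tag{2}$$

The solution of (1) is denoted by $x(b)$. Slater's condition means $b\in A(\operatorname{int}K)=\operatorname{int}(AK)$. The grasp has *force closure* if $AK=\mathbb R^6$, so that every wrench satisfies Slater's condition.

Contact forces have been computed by interior point methods [2] and by neural networks [3]. In paper [1], Zhang and Liu proposed a prediction-correction alternating direction method for convex second-order cone programs. They applied it to (1) with three fingers, warm-starting each problem from the preceding one. They reported good performance at low accuracy and left the rate open.

Fast rates for conic programs are known under regularity assumptions. In paper [4], fast local convergence of the augmented Lagrangian method was derived from a growth condition implied by strict complementarity. Local linear convergence of splitting methods is studied in [5], and their slow regions in [6]. The solution of a second-order cone program is Lipschitz stable under nondegeneracy and a second-order condition [7]. Without nondegeneracy, general perturbation theory gives the Hölder exponent $1/2$ for (1) [8].

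For degenerate problems, Sturm [9] obtained error bounds with exponent $2^{-m}$ from $m$ steps of facial reduction. In paper [10], these bounds were extended to amenable cones, with no loss for polyhedral faces. In papers [11, 12], Hölder error bounds were converted into upper bounds on convergence rates. In paper [13], the resulting bound for alternating projections was shown to be tight on a semidefinite problem with $m=2$. These results do not tell how much degeneracy the geometry of a rigid body permits, and we know of no earlier sharp rate for (1).

We determine this degeneracy exactly and obtain Table 1.

**Table 1** Sharp worst-case orders under Slater's condition

| Fingers $N$ | $q_N$ | Force error | Distance to the KKT set | Pointwise Hölder exponent of $x(\cdot)$ |
|---|---|---|---|---|
| $3$ | $2$ | $k^{-1}$ | $k^{-1/2}$ | $2/3$ |
| $4$ | $8$ | $k^{-4/7}$ | $k^{-1/14}$ | $8/15$ |
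| $\ge5$ | $16$ | $k^{-8/15}$ | $k^{-1/30}$ | $16/31$ |

The rates concern the last iterate. They hold for a class of fixed-metric methods that contains the method of [1] with either of the step rules (5) below. The first row is attained, at a suitable wrench, by *every* three-fingered force-closure grasp, including the one tested in [1]. The other rows are attained by explicit force-closure grasps. In each case the slow starting points fill an open set that contains exact KKT points of arbitrarily close wrenches. Thus warm starting does not improve the worst-case orders.

## 2 The prediction-correction method for grasping force optimization

As in [1], we introduce a copy $y\in K$ of $x$ and write $w=(x,y,\lambda,\mu)$ and $\Omega=\mathbb R^{3N}\times K\times\mathbb R^6\times\mathbb R^{3N}$. The KKT set $W^*$ is the zero set of the maximal monotone operator

$$T(w)=\big(x-A^T\lambda-\mu,\ \ \mu+N_K(y),\ \ Ax-b,\ \ x-y\big), \tag{3}$$

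where $N_K$ is the normal cone. This operator satisfies

$$\langle\psi-\psi',w-w'\rangle\ge\|x-x'\|^2\qquad(\psi\in T(w),\ \psi'\in T(w')). \tag{4}$$

**The method.** Fix $\alpha,\beta_1,\beta_2>0$ with $\alpha(1+1/\beta_2+\|A\|^2/\beta_1)<1$. Put

$$R=(1-\alpha-\alpha/\beta_2)I-(\alpha/\beta_1)A^TA,\qquad H=\operatorname{diag}(I/\alpha,\ I/\beta_2,\ \beta_1I,\ \beta_2I),$$

so that $0\prec R\prec I$. Write $\langle u,u'\rangle_H=u^THu'$.

*Step 1 (prediction).* Compute

$$\begin{aligned}
\hat x^k&=x^k-\alpha\big(x^k-A^T\lambda^k-\mu^k+A^T(Ax^k-b)/\beta_1+(x^k-y^k)/\beta_2\big),\\
\hat y^k&=P_K(\hat x^k-\beta_2\mu^k),\\
\hat\lambda^k&=\lambda^k-(A\hat x^k-b)/\beta_1,\qquad \hat\mu^k=\mu^k-(\hat x^k-\hat y^k)/\beta_2.
\end{aligned}$$

*Step 2 (correction).* Set $w^{k+1}=P_\Omega(w^k-\rho_kd^k)$, where

$$d^k=\big(R(x^k-\hat x^k),\ y^k-\hat y^k,\ \lambda^k-\hat\lambda^k,\ \mu^k-\hat\mu^k\big).$$

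With $\tilde w^k=(\hat x^k,\hat y^k,\hat\lambda^k,\hat\mu^k+(y^k-\hat y^k)/\beta_2)$, the step is

$$\rho_k=\nu\frac{\langle w^k-\hat w^k,d^k\rangle_H}{\|d^k\|_H^2},\ \ 0<\nu<1,\qquad\text{or}\qquad\rho_k=\nu\frac{\langle w^k-\tilde w^k,d^k\rangle_H}{\|d^k\|_H^2},\ \ 0<\nu<2. \tag{5}$$

If $d^k=0$, take $\rho_k=\nu$.

**Remark** For (1), the first trial step of the line search in [1] satisfies inequality (20) of that paper with $L=1$. It is therefore always accepted, and it meets our condition on $\alpha$.

The first rule in (5) is that of [1], with the denominator squared as the proof there requires. The range $\nu<2$ stated in [1] rests on inequality (25) of that paper. That inequality is derived from complementarity of $y^k$ and $\mu^k$, which the correction need not preserve. We make no claim about the first rule for $\nu\ge1$. The second rule keeps the resulting cross term, as in Ye and Yuan [14].

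We use only the following properties, which are of the hybrid projection-proximal type [15].

**Definition 1** Fix a symmetric matrix $H\succ0$ and $\kappa\ge1$. A sequence $\{w^k\}$ is *admissible* if $w^{k+1}$ is $w^k-\rho_kd^k$ or its $H$-projection on $\Omega$, where, for some $\tilde w^k$,

$$Hd^k\in T(\tilde w^k),\qquad\|w^k-\tilde w^k\|_H\le\kappa\|d^k\|_H,\qquad\kappa^{-1}\le\rho_k\le\kappa,$$

$$2\rho_k\langle w^k-\tilde w^k,d^k\rangle_H-\rho_k^2\|d^k\|_H^2\ge\kappa^{-1}\|d^k\|_H^2.$$

For example, the proximal point method for $T$, in any fixed metric and with a fixed relaxation factor in $(0,2)$, is admissible. Expanding a square shows that, for every $z\in\Omega$,

$$\|w^{k+1}-z\|_H^2\le\|w^k-z\|_H^2-\kappa^{-1}\|d^k\|_H^2-2\rho_k\langle\tilde w^k-z,d^k\rangle_H. \tag{6}$$

**Lemma 1** *Both rules (5) generate admissible sequences, with $\kappa$ independent of $w^0$.*

*Proof* Step 1 gives $-\hat\mu^k\in N_K(\hat y^k)$. Substitution in (3) then gives $Hd^k\in T(\tilde w^k)$. Since $R\succ0$, both $w^k-\hat w^k$ and $w^k-\tilde w^k$ are fixed linear images of $d^k$. This bounds $\|w^k-\tilde w^k\|_H$ and $\rho_k$ from above. Young's inequality and $R\succeq R^2$ give

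$$\begin{aligned}\langle w^k-\tilde w^k,d^k\rangle_H&=\langle w^k-\hat w^k,d^k\rangle_H-\langle y^k-\hat y^k,\mu^k-\hat\mu^k\rangle\\&\ge\tfrac12\langle w^k-\hat w^k,d^k\rangle_H\ge\tfrac12\|d^k\|_H^2.\end{aligned}$$

Hence $\rho_k\ge\nu/2$ and $\rho_k\|d^k\|_H^2\le\nu'\langle w^k-\tilde w^k,d^k\rangle_H$, where $\nu'=2\nu$ for the first rule and $\nu'=\nu$ for the second. Since $\nu'<2$, the last condition follows. □

We also need bounded linear regularity, which includes Hoffman's bound on bounded sets.

**Lemma 2** ([16, Corollary 3]) *Let $S_1,\dots,S_l$ be closed convex sets in a Euclidean space. Suppose that some point lies in all the polyhedral ones and in the relative interiors of all the others. Then on each bounded set, $\operatorname{dist}(\cdot,\bigcap S_i)\le C\max_i\operatorname{dist}(\cdot,S_i)$ for some $C$.*

## 3 The convergence rate results

Write $x^*=x(b)$, let $K^*$ be the dual cone of $K$, and put

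$$F=K^*\cap(x^*)^\perp,\qquad s(\lambda)=x^*-A^T\lambda,\qquad\phi(\lambda)=\operatorname{dist}(s(\lambda),F).$$

The block $F_i$ is $\{0\}$, a ray or $K_i^*$, according as $x_i^*$ is an interior point of $K_i$, a nonzero boundary point or zero. The multiplier set is

$$\Lambda=\phi^{-1}(0)=\{\lambda:P_K(A^T\lambda)=x^*\}.$$

The Lipschitz map $z(\lambda)=(x^*,x^*,\lambda,P_Fs(\lambda))$ sends $\Lambda$ onto $W^*$.

The lemmas and theorems of this section assume Slater's condition. Multipliers are subgradients of the convex optimal value function, so they exist and are uniformly bounded for wrenches near $b$. The letters $c,C$ denote positive constants that may depend on the problem, on $H$ and $\kappa$, and on a bound for the points considered. The sign $\asymp$ means equality up to such factors.

We use two descriptions of $K_i^*$. First, let $g^+,g^-$ span different boundary rays of $K_i$. The functions $a=\langle g^+,\cdot\rangle$ and $h=\langle g^-,\cdot\rangle$ can be completed to linear coordinates in which

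$$K_i^*=\{(a,h,t):a,h\ge0,\ t^2\le ah\}. \tag{7}$$

To see this, identify the two cones with the $2\times2$ positive semidefinite cone and change basis so that $g^\pm$ become the two diagonal matrix units.

Second, let $(g,\tau,e)$ be an orthonormal frame with $n_i=g\cos\theta_i+e\sin\theta_i$. Then $g$ spans a boundary ray of $K_i$ with inner normal $e$. A point $s=ag+t\tau+he$ near a given positive multiple of $e$ belongs to $K_i^*$ if and only if

$$a(a\cos2\theta_i+h\sin2\theta_i)\ge t^2\sin^2\theta_i.$$

This defining inequality has nonzero gradient there. Hence, locally,

$$\operatorname{dist}(s,K_i^*)\asymp\big(\gamma(s)\langle\tau,s\rangle^2-\langle g,s\rangle\big)_+ \tag{8}$$

with a positive continuous function $\gamma$.

**Lemma 3** *With $q_N$ as in Table 1, $\operatorname{dist}(\lambda,\Lambda)\le C\phi(\lambda)^{1/q_N}$ on bounded sets.*

*Proof* If $x^*=0$, then $\Lambda$ is a bounded cone, so $\Lambda=\{0\}$. Homogeneity of $\phi$ gives a linear bound. Assume now that $x^*\ne0$. The map $s(\cdot)$ is an affine bijection onto $V=x^*+\operatorname{range}A^T$, so it suffices to estimate distances to $V\cap F$.

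*The case $N\ge4$.* We use facial reduction as in [9, 10], keeping track of dimensions. Let $E$ be a product of faces $E_i$ of the cones $K_i^*$, with $V\cap E\neq\emptyset$. Call block $i$ full if $E_i=K_i^*$. Let $m(E)$ be the smaller of the number of full blocks and $\dim(V\cap\operatorname{span}E)$. We claim that

$$\operatorname{dist}(s,V\cap E)\le C\eta^{2^{-m(E)}},\qquad\eta=\operatorname{dist}(s,E), \tag{9}$$

for $s$ in a bounded subset of $V$. We argue by induction on the number of full blocks.

Let $P$ be the polyhedron of points of $V$ that satisfy the constraints of the non-full blocks. Let $Q$ be the cone defined by the constraints of the full blocks alone. Lemma 2 gives $\operatorname{dist}(s,P)\le C\eta$. It also gives (9) if $P$ meets $\operatorname{int}Q$, which includes the case of no full blocks.

Otherwise, separation gives $0\ne g\in Q^*$ with $\langle g,\cdot\rangle\le0$ on $P$. The product of faces $E'=E\cap g^\perp$ has fewer full blocks, and $V\cap E'=V\cap E$. The point $s'=P_Es$ satisfies $0\le\langle g_i,s_i'\rangle\le C\eta$ for each $i$. Using (7) for the blocks where $g_i$ is a nonzero boundary vector, we obtain $\operatorname{dist}(s,E')\le C\eta^{1/2}$.

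If $V\cap\operatorname{span}E'$ has smaller dimension than $V\cap\operatorname{span}E$, then $m(E')\le m(E)-1$, and (9) follows by induction.

If the dimensions agree, then $P\subset\operatorname{span}E'$, so $\operatorname{dist}(s',\operatorname{span}E')\le C\eta$. A point of the pointed cone $K_i^*$ that is within $O(\eta)$ of the line through a boundary ray is within $O(\eta)$ of the ray. Thus $\operatorname{dist}(s,E')\le C\eta$. Since $m(E')\le m(E)$, (9) again follows.

Now take $E=F$. Some $F_i$ has dimension at most one, and $\lambda\mapsto\lambda(p_i)$ maps onto $\mathbb R^3$. Hence $m(F)\le\min(N-1,4)$, as required.

*The case $N=3$.* Let $\Pi$ be the subspace parallel to the contact plane, $\zeta$ its unit normal, and $\pi$ the blockwise orthogonal projection on $\Pi$. A rotation about one edge of the contact triangle moves only the opposite vertex, in the direction $\zeta$. Consequently

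$$(\mathbb R\zeta)^3\subset\operatorname{range}A^T,\qquad\ker A\subset\Pi^3,\qquad V=\pi^{-1}(\pi V). \tag{10}$$

Let $x^\circ$ be a Slater point. If $x_i^*=0$, then (10) gives $x_i^\circ\in\Pi\cap\operatorname{int}K_i$. We may therefore choose $g^\pm\in\Pi$ in (7). Then $\pi F_i$ is the polyhedral sector $a,h\ge0$.

Given bounded $s_i'\in F_i$ and $u_i\in\pi F_i$, there is $s_i''\in F_i$ with

$$\pi s_i''=u_i,\qquad\|s_i''-s_i'\|\le C\|u_i-\pi s_i'\|^{1/2}.$$

Indeed, take the coordinates $a,h$ of $u_i$ and truncate the coordinate $t$ of $s_i'$ to $[-\sqrt{ah},\sqrt{ah}]$. The same assertion is immediate when $F_i$ is a ray or $\{0\}$.

For bounded $s\in V$, put $s'=P_Fs$ and $\eta=\|s-s'\|$. Since $\pi F$ is polyhedral, Lemma 2 gives $u\in\pi V\cap\pi F$ within $C\eta$ of $\pi s'$. Its lift $s''$ lies in $V\cap F$ by (10), and $\|s''-s\|\le C\eta^{1/2}$. □

For an admissible sequence, put $D_k=\operatorname{dist}_H(w^k,W^*)$ and $\varepsilon_k=\|x^k-x^*\|+\|d^k\|_H$.

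**Lemma 4** *For every admissible sequence and every $\lambda\in\mathbb R^6$,*

$$D_{k+1}^2\le D_k^2-c\varepsilon_k^2, \tag{11}$$

$$\|w^k-z(\lambda^k)\|+\phi(\lambda^k)\le C\varepsilon_k, \tag{12}$$

$$\|w^{k+1}-z(\lambda)\|_H^2\le\|w^k-z(\lambda)\|_H^2+\tfrac\kappa2\phi(\lambda)^2. \tag{13}$$

*Moreover, on bounded sets,*

$$\phi(\lambda)\le C\|P_K(A^T\lambda)-x^*\|. \tag{14}$$

*Proof* Inequality (11) follows from (4) and (6), with $z$ the point of $W^*$ nearest to $w^k$. In particular $w^k$, $d^k$ and $\tilde w^k$ are bounded.

For $y\in K$ and bounded $s\in-N_K(y)$, we have

$$\operatorname{dist}(s,F)\le C\|y-x^*\|. \tag{15}$$

Only blocks with $x_i^*\ne0$ and $y_i$ near $x_i^*$ need checking. In such a block, either $s_i=0$, or both $x_i^*$ and $y_i$ are boundary points and $s_i$ is a bounded nonnegative multiple of the inner unit normal at $y_i$. This normal is locally Lipschitz, which proves (15).

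Taking $y=P_K(A^T\lambda)$ and $s=y-A^T\lambda$ in (15) gives (14).

Since $Hd^k\in T(\tilde w^k)$, there is $s\in-N_K(\tilde y^k)$ such that $\tilde\mu^k-s$, $s(\tilde\lambda^k)-s$ and $\tilde y^k-x^*$ are all $O(\varepsilon_k)$. Hence (15) gives (12) with $\tilde w^k$ in place of $w^k$. Lipschitz continuity of $z$ and $\phi$ gives (12).

Finally, $T(z(\lambda))$ contains $(s(\lambda)-P_Fs(\lambda),0,0,0)$. By (4),

$$\langle\tilde w^k-z(\lambda),d^k\rangle_H\ge\|\tilde x^k-x^*\|^2-\phi(\lambda)\|\tilde x^k-x^*\|\ge-\tfrac14\phi(\lambda)^2.$$

Now (6) gives (13). □

Summing (11) controls only the best force error. To control the last one for variable $\rho_k$, we compare the iterates with a proximal point sequence. Along that sequence we combine the Lagrangian with the squared residual, in the spirit of the mixed potentials of Brayton and Moser [17].

**Lemma 5** *For every admissible sequence and all $k\ge j$,*

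$$\|x^k-x^*\|^2+\sum_{i\ge j}\|d^i\|_H^2\le C(D_j^2-D_{j+1}^2), \tag{16}$$

$$\sum_{i=j}^k\|d^i\|_H^2\le C(k-j+1)\|d^j\|_H^2. \tag{17}$$

*Proof* Let the subscripts $\mathrm p$ and $\mathrm d$ denote the first two and the last two blocks of a vector. Put

$$\mathcal L(w)=\tfrac12\|x\|^2-\langle\lambda,Ax-b\rangle-\langle\mu,x-y\rangle,\qquad\Gamma(w)=\tfrac12\|x^*\|^2-\mathcal L(w).$$

For $\psi\in T(w)$ and $w'\in\Omega$,

$$\mathcal L(w'_{\rm p},w_{\rm d})\ge\mathcal L(w)+\langle\psi_{\rm p},w'_{\rm p}-w_{\rm p}\rangle+\tfrac12\|x'-x\|^2. \tag{18}$$

Let $w^*\in W^*$, and note that $\|y-x^*\|\le\|x-x^*\|+\|\psi\|$. Then

$$\tfrac14\|x-x^*\|^2-C\|\psi\|^2\le\Gamma(w)\le2\langle w-w^*,\psi\rangle+C\|\psi\|^2. \tag{19}$$

The left inequality follows from (18) with $w'=w^*$. For the right one, the saddle point inequality $\frac12\|x^*\|^2\le\mathcal L(w_{\rm p},w^*_{\rm d})$ gives

$$\Gamma(w)\le\langle w_{\rm d}-w^*_{\rm d},\psi_{\rm d}\rangle\le\langle w-w^*,\psi\rangle+\|x-x^*\|^2+C\|\psi\|^2,$$

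and (4) applies.

Fix $j$. Starting from $\bar w^j=\tilde w^j$ and $\bar d^j=d^j$, define

$$\bar w^{i+1}=\bar w^i-\rho_i\bar d^{i+1},\qquad H\bar d^{i+1}\in T(\bar w^{i+1}).$$

This is possible because $T$ is maximal monotone. Put $\psi^i=H\bar d^i$, $\Delta^i=\bar w^{i+1}-\bar w^i$ and $\chi_i=\|\bar d^i\|_H^2-\|\bar d^{i+1}\|_H^2$. By (4),

$$\chi_i\ge\|\bar d^i-\bar d^{i+1}\|_H^2+2\rho_i^{-1}\|\bar x^{i+1}-\bar x^i\|^2.$$

Thus $\|\bar d^i\|_H$ is nonincreasing. Since the last block of $\psi^i$ is $\bar x^i-\bar y^i$, we also have $\|\Delta^i_{\rm p}\|^2\le C\chi_i$. Change the primal variables first, using (18), and then the dual variables. This gives

$$\begin{aligned}\mathcal L(\bar w^{i+1})-\mathcal L(\bar w^i)&\ge\langle\psi^i_{\rm p},\Delta^i_{\rm p}\rangle-\langle\psi^{i+1}_{\rm d},\Delta^i_{\rm d}\rangle\\&=\rho_i\|\bar d^{i+1}\|_H^2+\langle\psi^i_{\rm p}+\psi^{i+1}_{\rm p},\Delta^i_{\rm p}\rangle\\&\ge c\|\bar d^{i+1}\|_H^2-C\chi_i.\end{aligned}$$

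Sum over $i$ and apply (19) at both ends, with $w^*$ nearest to $w^j$. Together with (6), this yields

$$\|\bar x^k-x^*\|^2+\sum_{i=j}^k\|\bar d^i\|_H^2\le C\big(\langle\tilde w^j-w^*,d^j\rangle_H+\|d^j\|_H^2\big)\le C(D_j^2-D_{j+1}^2). \tag{20}$$

Next we compare the two sequences. Monotonicity and the definition of $\bar w^{i+1}$ give

$$\langle\tilde w^i-\bar w^{i+1},d^i\rangle_H\ge\langle\tilde w^i-\bar w^{i+1},\bar d^{i+1}\rangle_H,$$

$$\|w^i-\bar w^{i+1}\|_H^2\le\|w^i-\bar w^i\|_H^2+2\rho_i\langle w^i-\bar w^{i+1},\bar d^{i+1}\rangle_H.$$

Insert these in (6) with $z=\bar w^{i+1}$:

$$\begin{aligned}\|w^{i+1}-\bar w^{i+1}\|_H^2-\|w^i-\bar w^i\|_H^2&\le-\kappa^{-1}\|d^i\|_H^2+2\rho_i\langle w^i-\tilde w^i,\bar d^{i+1}\rangle_H\\&\le-c\|d^i\|_H^2+C\|\bar d^{i+1}\|_H^2.\end{aligned}$$

Since $\|w^j-\bar w^j\|_H\le\kappa\|\bar d^j\|_H$, summation gives, for all $k\ge j$,

$$\|w^k-\bar w^k\|_H^2+c\sum_{i=j}^{k-1}\|d^i\|_H^2\le C\sum_{i=j}^k\|\bar d^i\|_H^2.$$

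Now (16) follows from (20), and (17) follows from $\|\bar d^i\|_H\le\|d^j\|_H$. □

The upper bounds can now be stated.

**Theorem 1** *Let (1) satisfy Slater's condition, and let $q=q_N$. Every admissible sequence satisfies*

$$D_k=O\big(k^{-\frac1{2q-2}}\big),\qquad\|x^k-x^*\|=O\big(k^{-\frac q{2q-2}}\big),\qquad\|d^k\|=o\big(k^{-\frac q{2q-2}}\big).$$

*Moreover, $\|x(b')-x(b)\|\le C\|b'-b\|^{q/(2q-1)}$ for all $b'$ near $b$.*

*Proof* Lemma 3 and (12) give

$$D_k\le C\varepsilon_k^{1/q}. \tag{21}$$

By (11), $D_{k+1}^2\le D_k^2-cD_k^{2q}$. This is the recurrence used in [12]. It implies $D_{k+1}^{2-2q}\ge D_k^{2-2q}+c$ as long as $D_{k+1}>0$, which proves the first estimate.

Averaging (16) over $k/4\le j\le k/2$ gives, for large $k$,

$$\|x^k-x^*\|^2+\sum_{i\ge k/2}\|d^i\|_H^2\le CD_{\lfloor k/4\rfloor}^2/k\le Ck^{-q/(q-1)}.$$

This proves the second estimate. For the third, put $S_j=\sum_{i=j}^k\|d^i\|_H^2$. By (17),

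$$S_{j+1}\le\Big(1-\frac1{C(k-j+1)}\Big)S_j.$$

Since the harmonic series diverges, $\|d^k\|_H^2=S_k\le o(1)S_{\lceil k/2\rceil}$.

Finally, let $\lambda'$ be a multiplier for $b'$, so that $x'=x(b')=P_K(A^T\lambda')$. Firm nonexpansiveness of $P_K$ gives

$$\|x'-x^*\|^2\le\langle\lambda'-\lambda,b'-b\rangle\qquad(\lambda\in\Lambda). \tag{22}$$

By Lemma 3 and (14), a suitable $\lambda$ makes the right side at most $C\|x'-x^*\|^{1/q}\|b'-b\|$. The Hölder estimate follows. □

The lower bounds come from inequalities of the form $t_i^2\le t_{i-1}$, the classical extremal pattern for error bounds [9].

**Definition 2** Problem (1) has a *chain of length $m\ge1$* at $\bar\lambda\in\Lambda$ if there are affine coordinates $(r,t_1,\dots,t_m)\in\mathbb R^{6-m}\times\mathbb R^m$ centered at $\bar\lambda$, a linear function $t_0$ of $r$, and positive continuous functions $\gamma_i$ such that, near $\bar\lambda$,

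$$\phi(\lambda)\asymp\|r\|+\sum_{i=1}^m\big(\gamma_i(\lambda)t_i^2-t_{i-1}\big)_+. \tag{23}$$

In this case $\bar\lambda$ is an isolated point of the convex set $\Lambda$. Hence $\Lambda=\{\bar\lambda\}$, and $W^*$ is a single point $w^*$.

**Theorem 2** *Let (1) satisfy Slater's condition and have a chain of length $m$, where $q=2^m=q_N$. For every $H$ and $\kappa$ there is a nonempty open set $U$ such that every admissible sequence with $w^0\in U$ satisfies*

$$\|w^k-w^*\|\asymp k^{-\frac1{2q-2}},\qquad\|x^k-x^*\|\asymp k^{-\frac q{2q-2}}\qquad(k\to\infty). \tag{24}$$

*There are also wrenches $b'\ne b$ tending to $b$ that have KKT points in $U$ and satisfy*

$$\|x(b')-x(b)\|\asymp\|b'-b\|^{q/(2q-1)}. \tag{25}$$

*Proof* *A curve of approximate multipliers.* Let $B$ bound the functions $\gamma_i$ near $\bar\lambda$. For small $|\sigma|$, define $\lambda_\sigma$ by $r=0$, $t_m=\sigma$ and $t_{i-1}=Bt_i^2$ for $2\le i\le m$. Only the term $i=1$ survives in (23), so

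$$\|\lambda_\sigma-\bar\lambda\|\asymp|\sigma|,\qquad\phi(\lambda_\sigma)\le C|\sigma|^q. \tag{26}$$

For any $\lambda$ near $\bar\lambda$, (23) gives $\|r\|\le C\phi(\lambda)$ and, inductively, $|t_i|\le C\phi(\lambda)^{2^{-i}}$. Comparing coordinates, we obtain

$$\|\lambda-\lambda_\sigma\|\le C\phi(\lambda)^{2/q}\qquad\text{for }\sigma=t_m(\lambda). \tag{27}$$

Let $Z$ be the curve formed by the points $z(\lambda_\sigma)$. For a small $\delta\in(0,1)$, put

$$U=\{w:0<\|w-w^*\|_H<\delta,\ \operatorname{dist}_H(w,Z)<\tfrac14\|w-w^*\|_H\}.$$

This set is open and nonempty. The constants in the next two paragraphs do not depend on $\delta$.

*Return to $U$.* Suppose that $w^j\in U$, and write $D=D_j$. Choose $z=z(\lambda_\sigma)$ with $\|w^j-z\|_H<D/4$. Then $3D/4\le\|z-w^*\|_H\le5D/4$, so $\phi(\lambda_\sigma)\le CD^q$ by (26). Put $L=\lfloor c_0D^{2-2q}\rfloor$, where $c_0$ is a sufficiently small constant. By (13),

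$$\|w^k-z\|_H\le D/2,\quad\text{and hence}\quad D_k\ge D/4,\qquad j\le k\le j+2L.$$

For small $\delta$ we have $L\ge c_0D^{2-2q}/2\ge1$. By (11), some $k\in[j+L,j+2L]$ satisfies $\varepsilon_k^2\le CD^2/L\le CD^{2q}$. For this $k$, (12) and (27) give

$$\operatorname{dist}_H(w^k,Z)\le CD^2<D/16\le D_k/4,$$

provided $\delta$ is small. Thus $w^k\in U$.

*The rates.* If $w^0\in U$, repetition gives indices $0=j_0<j_1<\cdots$ with

$$j_{i+1}-j_i\ge cD_{j_i}^{2-2q},\qquad D_{j_{i+1}}\ge D_{j_i}/4.$$

For $j_{i+1}\le k\le j_{i+2}$, it follows that $D_k\ge D_{j_i}/16\ge ck^{-1/(2q-2)}$. By (21), $\varepsilon_k\ge ck^{-q/(2q-2)}$. Theorem 1 shows that $\|d^k\|$ has smaller order, and it supplies the matching upper bounds. This proves (24).

*Nearby wrenches.* Consider

$$\begin{aligned}\Phi(\lambda)&=\tfrac12\|P_K(A^T\lambda)\|^2-\langle b,\lambda\rangle+\tfrac12\|x^*\|^2\\&=\min_{\mu\in K^*}\big\{\tfrac12\|\mu-s(\lambda)\|^2+\langle x^*,\mu\rangle\big\}.\end{aligned}$$

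We have $0\le\Phi\le\phi^2/2$ and $\nabla\Phi(\lambda)=AP_K(A^T\lambda)-b$. For small $\sigma>0$, let $\lambda'$ minimize $\Phi(\lambda)+M\sigma^{2q-2}\|\lambda-\lambda_\sigma\|^2$. Put $x'=P_K(A^T\lambda')$ and $b'=Ax'$. Then $w'=(x',x',\lambda',x'-A^T\lambda')$ is a KKT point for $b'$. Comparison with $\lambda_\sigma$ and the optimality condition give

$$\|\lambda'-\lambda_\sigma\|\le CM^{-1/2}\sigma,\qquad\|b'-b\|\le CM^{1/2}\sigma^{2q-1},$$

with $C$ independent of $M$.

Fix $M$ large. Then $\|\lambda'-\bar\lambda\|\asymp\sigma$. Lemma 3 and (14) give $\|x'-x^*\|\ge c\sigma^q$. Combining this with (22), we find $\|x'-x^*\|\asymp\sigma^q$ and $\|b'-b\|\asymp\sigma^{2q-1}$, which is (25). Finally, by (14),

$$\|w'-z(\lambda_\sigma)\|_H\le CM^{-1/2}\sigma+O(\sigma^q),\qquad\|w'-w^*\|_H\ge c\sigma,$$

with $c,C$ independent of large $M$. Hence $w'\in U$ for all small $\sigma$. □

## 4 Grasps attaining the bounds

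It remains to construct chains of lengths $1$, $3$ and $4$. For any $\bar\lambda$, the force $x^*=P_K(A^T\bar\lambda)$ solves (1) for $b=Ax^*$, with multiplier $\bar\lambda$. We may therefore prescribe $\bar\lambda$ instead of $b$.

Consider first three fingers with force closure, and keep the notation $\Pi,\zeta$ of (10). Slater's condition at $b=0$ and (10) show that $\Pi$ meets every $\operatorname{int}K_i$. In particular,

$$\pm\zeta\notin K_i^*\qquad(i=1,2,3). \tag{28}$$

Let $e_i^\pm$ be the inner unit normals of $K_i$ along its two boundary rays in $\Pi$. Then $K_i\cap\Pi=\{g\in\Pi:\langle g,e_i^\pm\rangle\ge0\}$.

**Lemma 6** *For a three-fingered force-closure grasp, there are $i\ne j$, $u\in\operatorname{int}K_i$ and $e\in\{e_j^+,e_j^-\}$ such that $\langle u+e,p_j-p_i\rangle=0$.*

*Proof* Suppose that every ordered pair fails. If $\langle\cdot,p_j-p_i\rangle$ took both signs on $K_i$, it would take every real value on $\operatorname{int}K_i$, and $(i,j)$ would not fail. Hence one of the vectors $f=\pm(p_j-p_i)$ lies in $K_i^*$. The function $\langle\cdot,f\rangle$ takes every positive value on $\operatorname{int}K_i$. Failure therefore implies $\langle e_j^\pm,f\rangle\ge0$, that is, $f\in K_j$.

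The pair $(j,i)$ similarly gives $f'=\pm f$ in $K_j^*\cap K_i$. Since $\langle f,f'\rangle\ge0$, we have $f'=f$. Thus each edge of the contact triangle has an orientation

$$f_{ij}\in K_i\cap K_j\cap K_i^*\cap K_j^*.$$

Any two edges share a vertex, so these three vectors have pairwise nonnegative inner products. They satisfy a relation $\pm f_{12}\pm f_{23}\pm f_{13}=0$, whose signs cannot all agree. After relabeling, $f_{13}=f_{12}+f_{23}\in K_2^*$. Now $f_{13}$ lies in all three dual cones, so the fingers cannot produce the total force $-f_{13}$. This contradicts force closure. □

**Theorem 3** *Every three-fingered force-closure grasp has a wrench at which the conclusions of Theorem 2 hold with $q=2$. In particular, its optimal force is not a locally Lipschitz function of the wrench, and at that wrench the force error has exact order $1/k$ from an open set of starting points.*

*Proof* Relabel so that Lemma 6 holds with $(i,j)=(1,3)$. Consider the fields $\lambda(p)=-e+\omega\times(p-p_3)$. The set of $\omega$ satisfying

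$$\lambda(p_1)\in\operatorname{int}K_1,\qquad\lambda(p_2)\notin-K_2^*$$

is open. It is also nonempty. Lemma 6 allows us to arrange $\lambda(p_1)=u$. Adding a large multiple of $p_1-p_3$ to $\omega$ preserves this value and adds a large multiple of $\zeta$ to $\lambda(p_2)$, which gives the second condition by (28). As $\omega$ ranges over this set, $\lambda(p_2)$ ranges over an open part of a plane orthogonal to $p_2-p_3$.

If $P_{K_2}\lambda(p_2)$ is a nonzero boundary point with inner unit normal $e'$, then $\lambda(p_2)\in\operatorname{span}(n_2,e')$. At most two inner unit normals of $K_2$ are orthogonal to $p_2-p_1$. By (28), neither is orthogonal to $p_2-p_3$. The corresponding planes $\operatorname{span}(n_2,e')$ therefore meet the above plane in lines. Choose $\bar\lambda$ so that $\bar\lambda(p_2)$ avoids these lines. Then

$$F_1=\{0\},\qquad\operatorname{span}F_2\cap(p_2-p_1)^\perp=\{0\},\qquad F_3=K_3^*,\qquad s_3(\bar\lambda)=e.$$

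Put $\xi=\lambda-\bar\lambda$, and let $\xi_0\neq0$ be a rotation about the line $p_1p_2$. The expression $\|s_1(\lambda)\|+\operatorname{dist}(s_2(\lambda),\operatorname{span}F_2)$ is a seminorm of $\xi$. By (2), it vanishes exactly when $\xi(p_1)=\xi(p_2)=0$, that is, on $\mathbb R\xi_0$. Let $r$ consist of five independent linear functions of $\xi$ vanishing on $\xi_0$. Since $s_1$ and $s_2$ are constant on $\bar\lambda+\mathbb R\xi_0$, we obtain

$$\|s_1(\lambda)\|+\operatorname{dist}(s_2(\lambda),F_2)\asymp\|r\|.$$

Let $(g,\tau,e)$ be the frame of (8) for $K_3$. By the choice of $e$, we have $g\in\Pi$. Put $t_0=\langle g,s_3(\lambda)\rangle$ and $t_1=\langle\tau,s_3(\lambda)\rangle$; both are linear in $\xi$. The vector $\xi_0(p_3)$ is a nonzero multiple of $\zeta$, so $t_0$ is a linear function of $r$. Also $\langle\tau,\zeta\rangle\ne0$, because otherwise $e=\pm\zeta$, contrary to (28). Hence $(r,t_1)$ are coordinates, and (8) gives a chain of length $1$. □

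**Example 4.1** The grasp tested in [1] has contact points $(0,1,0)$, $(1,\frac12,0)$, $(0,-1,0)$, axes $(0,-1,0)$, $(-1,0,0)$, $(0,1,0)$, and friction coefficient $0.6$. It has force closure, since the interior forces $(3,-20,0)$, $(-4,0,0)$, $(1,20,0)$ produce the zero wrench.

The field $\bar\lambda=34(6,-1,0,0,0,6)$ takes the values $34(0,-1,0)$, $34(3,5,0)$ and $34(12,-1,0)$ at the contacts. It gives

$$x^*=\big((0,-34,0),\ 0,\ (93,155,0)\big),\qquad b=(93,121,0,0,0,93).$$

The first force is interior. The vector $-(3,5,0)$ is an inner normal of $K_2$ along the ray through $(-5,3,0)\in\Pi$. The inner normal at $x_3^*$ is parallel to $(-5,3,0)$ and is not orthogonal to $p_3-p_1$. Up to scaling, this is the situation in the proof of Theorem 3, with fingers 2 and 3 interchanged. At this wrench the rate $1/k$ and the Hölder exponent $2/3$ are attained.

**Example 4.2** Fix $\theta\in(0,\pi/2)$ and number the fingers from $0$. Let $\tau_0,\tau_1,\tau_2$ be the standard basis of $\mathbb R^3$, extended by $\tau_{i+3}=\tau_i$. Put $\ell=3\cot\theta$. Put $h=\ell\cot\theta$ if $N=4$, and $h=\frac14\ell\cot\theta$ if $N\ge5$. Place the contacts on the staircase

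$$p_0=0,\quad p_1=(2,0,0),\quad p_2=(2,\ell,0),\quad p_3=(2,\ell,h),\quad p_4=(3,\ell,h),$$

omitting $p_4$ when $N=4$. All cones have half-angle $\theta$, and their axes are

$$n_0=-\tau_1,\qquad n_i=\tau_{i-1}\cos\theta+\tau_{i+1}\sin\theta\quad(1\le i\le4).$$

Take $\bar\lambda=(\bar v,\bar\omega)$ with $\bar v=(0,-2h,\ell)$ and $\bar\omega=(1,\ell,h)$. If $N>5$, place each further finger at a new point $p$ with $\bar\lambda(p)\ne0$, and direct its axis along $-\bar\lambda(p)$.

**Theorem 4** *For every $N\ge4$ and every $\theta\in(0,\pi/2)$, the grasp of Example 4.2 has force closure. At $b=AP_K(A^T\bar\lambda)$, the conclusions of Theorem 2 hold with $q=8$ if $N=4$ and with $q=16$ if $N\ge5$.*

*Proof* The values of $-\bar\lambda$ at $p_1,\dots,p_4$ are

$$\ell\tau_2,\qquad\ell h\,\tau_3,\qquad h\tau_4,\qquad\ell\tau_5.$$

Thus $x_i^*=0$ for $i\ge1$. For $1\le i\le4$, formula (8) applies with the frame $(\tau_{i-1},\tau_i,\tau_{i+1})$. The further fingers contribute nothing to $\phi$ near $\bar\lambda$.

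Put $t_i=-\langle\tau_i,\lambda(p_i)\rangle$ for $0\le i\le4$. Since $p_i-p_{i-1}$ is parallel to $\tau_{i-1}$, identity (2) gives $\langle\tau_{i-1},s_i(\lambda)\rangle=t_{i-1}$. Hence, near $\bar\lambda$,

$$\operatorname{dist}(s_i(\lambda),F_i)\asymp(\gamma_it_i^2-t_{i-1})_+,\qquad1\le i\le\min(N-1,4). \tag{29}$$

Explicitly,

$$-(t_0,\dots,t_4)=(v_1,\ \ v_2+2\omega_3,\ \ v_3+\ell\omega_1-2\omega_2,\ \ v_1+h\omega_2-\ell\omega_3,\ \ v_2+3\omega_3-h\omega_1).$$

The common kernel of these five functions is $\mathbb R\bar\lambda$.

If $N=4$, the angle between $\bar v$ and $n_0$ has tangent $\frac12\tan\theta$. Thus $x_0^*=\bar v$ is interior and $F_0=\{0\}$. Put $r=v-\bar v$, so that $t_0=-r_1$. The equations $v=0$ and $t_1=t_2=t_3=0$ force $\omega=0$. Hence $(r,t_1,t_2,t_3)$ are coordinates, and (29) gives a chain of length $3$.

If $N\ge5$, that angle is acute with tangent $2\tan\theta$. Then $x_0^*$ and $s_0(\bar\lambda)$ are nonzero orthogonal vectors in $\tau_0^\perp$, and $F_0$ is the ray through $s_0(\bar\lambda)$. Near $\bar\lambda$, therefore,

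$$\operatorname{dist}(s_0(\lambda),F_0)\asymp\|r\|,\qquad r=\big(t_0,\ \langle x_0^*,v-\bar v\rangle\big).$$

Since $\langle x_0^*,\bar v\rangle=\|x_0^*\|^2\ne0$, the functions $(r,t_1,\dots,t_4)$ are coordinates. We obtain a chain of length $4$. In both cases $\Lambda=\{\bar\lambda\}$.

It remains to prove force closure. The vector $p_2$ is inclined from $\tau_1$ towards $\tau_0$ by an angle with tangent $\frac23\tan\theta$. Hence $-p_2\in\operatorname{int}K_0$ and $p_2\in\operatorname{int}K_2$.

Suppose that $AK\ne\mathbb R^6$. Then some $\xi\ne0$ satisfies $-A^T\xi\in K^*$. The numbers $\langle\xi(p_0),-p_2\rangle$ and $\langle\xi(p_2),p_2\rangle$ are nonpositive, and their sum is zero by (2). Since $-p_2$ is interior to $K_0$, it follows that $\xi(p_0)=0$. As $F_i=K_i^*$ for all $i\ge1$, we get $\bar\lambda+\xi\in\Lambda$, a contradiction. The grasp has force closure, so Slater's condition holds and Theorem 2 applies. □

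## 5 Conclusion

For minimum-norm grasping under Slater's condition, the prediction-correction method with either rule (5) has worst-case force error of order $k^{-1}$, $k^{-4/7}$ or $k^{-8/15}$, according as there are three, four or more fingers. Neither a fixed retuning of the parameters nor a warm start from the exact solution for a nearby wrench improves these orders. The same degeneracy limits the pointwise Hölder exponent of the optimal force to $2/3$, $8/15$ and $16/31$, whatever method computes it. With three fingers, no force-closure placement of the contacts avoids it. These are worst-case statements and do not exclude faster convergence at other wrenches.
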